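# Sharp Agreement Rates for Doubly Stochastic Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that compromise at random encounters tend to reach agreement, and the speed of agreement is usually estimated from a mean square. In the model of Dagès and Bruckstein, two of $N$ agents are picked at random and each redraws its opinion uniformly between their two opinions. We determine how far the mean square estimates for this model can be improved when the tolerance $\varepsilon$ tends to $0$ first and $N$ is then taken large. From any opinions that are not all equal, in $\mathbb R^D$ or on the circle, the expected time to $\varepsilon$-agreement is $3c_NN\ln(1/\varepsilon)$ plus a term bounded in $\varepsilon$, where
$$c_N=1-\frac{2+o(1)}{\sqrt{27\pi N}}.$$
This proves and sharpens a conjecture of Dagès and Bruckstein. More generally, we find the first two terms of each Lyapunov exponent of fixed index. Consequently, for large $N$, multidimensional opinions with a joint initial density flatten onto a line at an explicit asymptotic rate of order $N^{-3/2}$ per interaction. We also show that the coefficient $9/2$ in the known bound on the gossip time of real opinions can be lowered to $4$ and no further.

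## 1. Introduction

Consider $N$ identical agents, each holding an opinion. An opinion may be a number, a point of $\mathbb R^D$, or a direction in the plane. From time to time two agents meet, and each adopts a random compromise between their two opinions. Dagès and Bruckstein [8] introduced this rule and bounded from above the number of meetings needed for agreement.

Their bounds in $\mathbb R^D$ come from the expected sum of squared differences of opinion. An expectation can be carried by rare histories, so a typical group may agree faster than it suggests. Here the rare histories have a simple origin. An agent can concede little at several consecutive meetings, and be left far behind while the others gather.

In this paper we measure the effect of such histories. They leave the first term of the agreement rate unchanged and produce a second term of relative size $N^{-1/2}$, whose constant can be computed exactly.

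## 2. An overview of earlier results

Let $\mathcal L^k=\sum_{i\ne j}|x_i^k-x_j^k|^2$, where $x_i^k\in\mathbb R^D$ is the opinion of agent $i$ after $k$ meetings. Dagès and Bruckstein [8, §§4–5] proved that
$$\mathbb E\mathcal L^k=(1-\alpha_N)^k\mathcal L^0,\qquad \alpha_N=\frac{2N+1}{3N(N-1)}.\tag{2.1}$$
They deduced an upper bound on the expected agreement time in which $\ln(1/\varepsilon)$ has coefficient $2/\alpha_N=3N-O(1)$. For the gossip time of [5], their coefficient is asymptotic to $\frac92N$. On the circle, they proved that the opinions enter an open half-circle in finite expected time [8, §6]. From simulations, they conjectured that in every dimension and on the circle the agreement time is $\frac32c_NN\ln(N/\varepsilon^2)$ up to a term bounded in $\varepsilon$, with $c_N\to1$ [8, §8]. We know of no earlier proof of this conjecture.

The typical speed of a random linear consensus rule is a Lyapunov exponent, which Fagnani and Zampieri [9] compared with the mean square rate. Crane and Volkov [7] computed such exponents for a Gaussian consensus model and showed that its opinions become asymptotically collinear. The matrices studied here are sparse and lack rotational invariance. Cook and Derrida [6] studied the leading order of the top exponent of large sparse matrices through directed polymers. Corrections by fractional powers of the population size also occur in the physics of noisy travelling waves [4].

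Our proofs borrow several ideas. The martingale of Section 4 is a standard device for random matrix products, see [3]. The transposed dynamics of Section 5 is the immediate exchange model [11] with signed wealth. The function $(1+s)e^{-s}$ is the self-similar solution of the inelastic Maxwell gas found in [2]. Our limiting profile is, after a change of variables, the explicit Fisher wave of [1], and the Fourier contraction leading to it follows [12]. The new ingredient is a randomly weighted log-determinant, built from the first of these exact solutions, whose drift can be estimated in every configuration and then evaluated on the second.

## 3. Brief overview of results

There are $N\ge2$ agents, and each step goes as follows:

1. a pair of distinct agents is chosen uniformly, independently of the past;
2. both draw new opinions, independently and uniformly, on the segment joining their opinions, or on the shorter arc in the case of the circle.

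Let $r_k$ be the diameter of the set of opinions. On the circle, let it be the length of the shortest closed arc containing them. Set $T_\varepsilon=\min\{k:r_k\le\varepsilon\}$. The results are the following.

- **Agreement time.** For fixed $N$ and fixed initial opinions, not all equal, $\mathbb ET_\varepsilon=3c_NN\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The constant $c_N$ is the same in every $\mathbb R^D$ and on the circle (Theorems 4.3 and 7.1). As $N\to\infty$ (Corollary 5.11),
$$3c_NN=3N-2\sqrt{\frac N{3\pi}}+o(\sqrt N).$$
- **Lyapunov exponents.** For each fixed $d$, the $d$ slowest contraction rates have sum (Theorem 5.10)
$$\frac d{3N}+\left(\frac{2}{9\sqrt3}\,\frac{\Gamma(\frac{d+3}2)}{\Gamma(\frac d2)}+o(1)\right)N^{-3/2}.$$
- **Gossip time.** For real opinions, the gossip time is $(4+o(1))N\ln(1/\varepsilon)$ as $\varepsilon\to0$ and then $N\to\infty$ (Theorem 6.2).

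Three longer proofs are given in full in the supplementary materials. Throughout, $U,V$ are independent uniform variables on $[0,1]$, with $\bar U=1-U$ and $\bar V=1-V$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C_N$ may depend on $N$, constants $C$ may not, and both may change from line to line.

## 4. Unconstrained case with a fixed number of agents

Let $X_k\in\mathbb R^{N\times D}$ have the opinions as rows, and write $r(X)$ for the diameter of the rows of $X$. Then $X_k=M_kX_{k-1}$, where the $M_k$ are independent copies of a matrix $M$. This matrix is the identity except for the block
$$\begin{pmatrix}U&\bar U\\ V&\bar V\end{pmatrix}$$
on a uniformly chosen ordered pair of indices. We have $\|M\|\le\sqrt2$ and $|\det M|=|U-V|$. Hence the singular values of $M$ lie in $[e^{-\Lambda},\sqrt2]$, where $\Lambda=\ln(\sqrt2/|U-V|)$ has moments of all orders.

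Let $H=\{w\in\mathbb R^N:\sum_iw_i=0\}$, which is invariant under $M^T$. Let $\Pi_k:H\to H$ be $M_k\cdots M_1$ followed by the orthogonal projection onto $H$. It maps the centred initial opinions to the centred opinions at step $k$.

**Definition 4.1.** With $s_1\ge s_2\ge\cdots$ denoting singular values, set
$$\gamma_{N,d}=-\lim_{k\to\infty}\frac1k\ln s_d(\Pi_k)\quad(1\le d<N),\qquad c_N=\frac1{3N\gamma_{N,1}}.$$

These limits exist almost surely and in mean, and are finite constants, by the Furstenberg–Kesten theorem [10] applied to exterior powers. From (2.1),
$$\mathbb Er_k^2\le N^2(1-\alpha_N)^kr_0^2.\tag{4.1}$$
When $X_0$ is the $N\times N$ identity, $r_k$ is within a factor $C_N$ of $s_1(\Pi_k)$. Jensen's inequality then gives $\gamma_{N,1}\ge\alpha_N/2>1/(3N)$, so $0<c_N<1$.

The chain $w\mapsto w'=M^Tw/|M^Tw|$ on the unit sphere of $H$ is Feller, so it has an invariant probability $\nu$. For $r(X)>0$ define
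$$h(X)=\int\ln|X^Tw|\,\nu(dw).$$

**Proposition 4.2.** *We have $\ln r(X)-C_N\le h(X)\le\ln(\sqrt N\,r(X))$. If $r_0>0$, then $h(X_k)+k\gamma_{N,1}$ is a martingale.*

*Proof.* The upper bound follows from $X^Tw=\sum_iw_i(x_i-x_1)$. For the lower bound, project the opinions on the direction of a diameter and rescale. It then suffices to treat $x\in\mathbb R^N$ with $r(x)=1$. Let
$$F(w)=\ln\frac{\sqrt N}{|\langle w,x\rangle|}\in[0,\infty].$$
Given that the pair $\{i,j\}$ is chosen, $\langle w,Mx\rangle$ has the law of
$$\langle w,x\rangle+Uw_i(x_j-x_i)+Vw_j(x_i-x_j).$$
Direct integration gives, for real $a,b$,
$$\mathbb E\ln|a+Ub|\ge\ln\max(|a|,|b|)-2.\tag{4.2}$$
Apply this first in $V$ and then in $U$. For every pair, the conditional mean of $F(w')$ is at most $F(w)+C$. Moreover, some $i$ has $|w_i|\ge N^{-1/2}$, and some $j$ then has $|x_j-x_i|\ge\frac12$. For that pair the conditional mean is at most $C_N$.

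Let $\rho=\binom N2^{-1}$. The set $\{F=\infty\}$ is almost surely never entered and is left with probability at least $\rho$ at each step, so it is $\nu$-null. Outside it, $\mathbb EF(w')\le(1-\rho)F(w)+C_N$. Invariance and concavity give, for all $m$ and $k$,
$$\int\min(F,m)\,d\nu\le\int\min\big((1-\rho)^kF+C_N/\rho,\ m\big)\,d\nu.$$
Letting $k\to\infty$ and then $m\to\infty$ proves the lower bound.

Invariance also gives $\mathbb Eh(MX)=h(X)-\gamma$, where $\gamma=-\int\mathbb E\ln|M^Tw|\,d\nu$. Thus $\mathbb E\ln r_k=-k\gamma+O(1)$. Taking $X_0$ to be the identity shows that $\gamma=\gamma_{N,1}$. ∎

**Theorem 4.3.** *For every $D\ge1$, every $X_0$ and every $0<\varepsilon<r_0$,*
$$\Big|\mathbb ET_\varepsilon-3c_NN\ln\frac{r_0}\varepsilon\Big|\le C_N,$$
*where $C_N$ depends only on $N$.*

*Proof.* The diameter is non-increasing, and is comparable within a factor $C_N$ to the norm of $X^T$ on $H$. Hence
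$$0\le\ln(r_k/r_{k+1})\le\Lambda_{k+1}+C_N.$$
The absolute increments of the martingale therefore have bounded conditional means. Since $\mathbb ET_\varepsilon<\infty$ by (4.1), optional stopping gives
$$\gamma_{N,1}\,\mathbb ET_\varepsilon=h(X_0)-\mathbb Eh(X_{T_\varepsilon}).\tag{4.3}$$
It remains to bound the mean of the overshoot
$$0\le\ln\frac{\varepsilon}{r_{T_\varepsilon}}\le\sum_{k<T_\varepsilon}\Big(\Lambda_{k+1}+C_N-\ln\frac{r_k}\varepsilon\Big)_+.$$
By (4.1) and the strong Markov property, $\ln(r_k/\varepsilon)$ spends an expected time at most $C_N$ in each interval $(m,m+1]$. As $\Lambda_{k+1}$ is independent of $r_k$, the mean overshoot is at most $C_N\sum_{m\ge0}\mathbb E(\Lambda+C_N-m)_+<\infty$. ∎

**Corollary 4.4.** *If the initial opinions are independent and uniform in $[0,1]^D$, then for all $N\ge2$ and $\varepsilon>0$,*
$$\mathbb ET_\varepsilon\ge3c_NN\Big(\ln\frac1{N\varepsilon}-2\Big).$$

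*Proof.* Applying (4.2) at a largest coordinate of $w$ gives $\mathbb Eh(X_0)\ge-\frac12\ln N-2$. Also $h(X_{T_\varepsilon})\le\ln(\sqrt N\varepsilon)$. Insert both bounds in (4.3). ∎

## 5. Unconstrained case with many agents

Fix $d\ge1$ and let $N>d$. Constants may now depend on $d$. We work with the transposed matrices, because they preserve sums.

**Definition 5.1.** For a finite family $Y=(y_i)$ in $\mathbb R^d$, let $\Sigma(Y)=\sum_iy_iy_i^T$. A *frame* is a family of $N$ vectors with $\sum_iy_i=0$ and $\Sigma(Y)$ invertible. It is *isotropic* if $\Sigma(Y)=I$, and $\hat Y=(\Sigma(Y)^{-1/2}y_i)_i$ is its isotropic version. We set
$$\mu_Y=\frac1N\sum_i\delta_{\sqrt Ny_i}.$$
The *dual process* $Y_k=M_k^TY_{k-1}$ replaces the chosen pair of vectors $(a,b)$ by $(Ua+Vb,\ \bar Ua+\bar Vb)$.

**Proposition 5.2.**

*(a) If the $d$ columns of $Y_0$ are independent standard Gaussian vectors of $H$, then*
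$$\frac1k\mathbb E\ln\det\Sigma(Y_k)\to-2(\gamma_{N,1}+\dots+\gamma_{N,d}).$$

*(b) If $X_0$ has a density on $\mathbb R^{N\times D}$ and $d\le D$, then the $d$-th singular value $\sigma_d(k)$ of the centred opinion matrix satisfies $\frac1k\ln\sigma_d(k)\to-\gamma_{N,d}$ almost surely.*

*Proof.* Let $\Pi$ be a linear map of $H$, and let $G$ have at least $d$ independent standard Gaussian columns in $H$. Then
$$|\det G'|\prod_{m\le d}s_m(\Pi)\le\prod_{m\le d}s_m(\Pi G)\le\|G\|^d\prod_{m\le d}s_m(\Pi).$$
Here $G'$ lists the coordinates of the first $d$ columns of $G$ along the first $d$ right singular vectors of $\Pi$. It is a standard Gaussian matrix whatever $\Pi$ is, and $\ln|\det G'|$ is integrable.

The singular values of $M_k^T\cdots M_1^T$ on $H$ have the same law as those of $\Pi_k$, which gives (a). The Borel–Cantelli lemma gives (b) for Gaussian $X_0$, and absolute continuity extends it to every density. ∎

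The drift of $\ln\det\Sigma$ is sensitive to rare frames containing a long vector. We remove this sensitivity by giving the vectors suitable random weights.

**Definition 5.3.** Let $W,W_1,W_2,\dots$ be independent, with reciprocals that are chi-squared with three degrees of freedom. For a finite family $Y$ spanning $\mathbb R^d$, set
$$A(Y)=\sum_iW_iy_iy_i^T,\qquad\Phi(Y)=\mathbb E\ln\det A(Y).$$

We have $\mathbb EW=1$ and $\mathbb EW^{4/3}<\infty$, and $1/W$ has moments of all orders. Applying an invertible matrix $L$ to all the vectors adds $2\ln|\det L|$ to $\Phi$.

**Proposition 5.4.** *For every finite spanning family and every $m\ge1$,*
$$\mathbb E\|A(Y)^{-1}\|^m\le C_m\|\Sigma(Y)^{-1}\|^m,\qquad|\Phi(Y)-\ln\det\Sigma(Y)|\le C.$$
*The constants do not depend on the size of the family.*

*Proof.* A linear change of variables reduces both claims to $\Sigma(Y)=I$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
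$$1=\Big(\sum_i\langle v,y_i\rangle^2\Big)^2\le v^TAv\sum_i\frac{|y_i|^2}{W_i}.$$
So $\|A^{-1}\|\le\sum_i|y_i|^2/W_i$, where $\sum_i|y_i|^2=d$. Minkowski's inequality proves the first claim, and hence $\Phi\ge-C$. Concavity gives $\Phi\le\ln\det\mathbb EA=0$. ∎

The law of $W$ is chosen so that splitting a vector $a$ into $Ua$ and $\bar Ua$ has an exactly computable effect.

**Proposition 5.5.** *Let $B$ be positive definite, $x=a^TB^{-1}a$ and $\tilde W=U^2W_1+\bar U^2W_2$. Then*
$$\mathbb E\ln\frac{\det(B+\tilde Waa^T)}{\det(B+Waa^T)}=-\frac13\mathbb E\frac{Wx}{1+Wx}=-\frac13\mathbb E\big[Wa^T(B+Waa^T)^{-1}a\big].$$

*Proof.* Let $\lambda=s^2/2$ with $s\ge0$. A classical Gaussian integral gives
$$\mathbb E\big[We^{-\lambda W}\big]=\sqrt{2/\pi}\int_0^\infty e^{-u^2/2-s^2/(2u^2)}\,du=e^{-s}.$$
Integrating in $\lambda$ yields $\mathbb Ee^{-\lambda W}=(1+s)e^{-s}$. Therefore
$$\mathbb Ee^{-\lambda\tilde W}=\mathbb E\big[(1+Us)(1+\bar Us)\big]e^{-s}=\Big(1+s+\frac{s^2}6\Big)e^{-s}=\mathbb E\Big[\Big(1+\frac{\lambda W}3\Big)e^{-\lambda W}\Big].$$
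Now use $\det(B+waa^T)=(1+wx)\det B$ and $\ln(1+wx)=\int_0^\infty(1-e^{-vxw})e^{-v}\,dv/v$. The second equality is the Sherman–Morrison formula. ∎

For a frame $Y$, define $\Psi(Y)$ by
$$\mathbb E\Phi(M^TY)-\Phi(Y)=-\frac{2d}{3N}-\frac{\Psi(Y)}{N^{3/2}}.\tag{5.1}$$
This quantity is invariant under invertible linear maps of $\mathbb R^d$. Set also $\kappa=\sqrt{2\pi}/3$ and
$$\omega(u,v)=|u+v|^3-|u|^3-|v|^3,\qquad J(a,b)=\mathbb E\,\omega(Ua,Vb),\qquad\mathcal J(\mu)=\iint J\,d\mu\,d\mu.$$
Since $|\omega(u,v)|\le C|u||v|(|u|+|v|)$, the functional $\mathcal J$ is finite on measures with a second moment. The same bound makes it continuous for the quadratic Wasserstein distance.

**Proposition 5.6.** *For every frame $Y$, with $\delta=\max_i|\hat y_i|$,*
$$|\Psi(Y)-2\kappa\mathcal J(\mu_{\hat Y})|\le C\delta^{1/2}.$$
*In particular, $|\Psi|\le C$.*

*Proof.* An interaction consists of two splittings and two mergers. By Proposition 5.5, the splittings produce a trace, which gives the term $-2d/(3N)$. The quadratic part of the mergers nearly cancels because $\sum_iy_i=0$, and their cubic part gives $\mathcal J$. The full proof is in Section S1. ∎

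We next identify the measure on which $\mathcal J$ must be evaluated. Write
$$\mathcal Qf(\xi)=\Big(\int_0^1f(u\xi)\,du\Big)^2,\qquad\psi(\xi)=\frac{1+3z}{(1+z)^3}\quad\text{with }z=\frac{|\xi|}{\sqrt6}.$$

**Proposition 5.7.** *The function $\psi$ is the characteristic function of a centred probability $\mu_*$ on $\mathbb R^d$ with covariance $I$. The functions $\psi_t(\xi)=\psi(e^{-t/6}\xi)$ solve $\partial_t\psi_t=\mathcal Q\psi_t-\psi_t$. Moreover,*
$$\kappa\mathcal J(\mu_*)=b_d:=\frac2{9\sqrt3}\,\frac{\Gamma(\frac{d+3}2)}{\Gamma(\frac d2)}.$$

*Proof.* View $\psi$ as a function of $\lambda=|\xi|^2/2=3z^2$. It is positive, equals $1$ at $0$, and $-d\psi/d\lambda=(1+\sqrt{\lambda/3})^{-4}$ is completely monotone. By Bernstein's theorem, $\psi=\mathbb Ee^{-\lambda S}$ for some $S\ge0$ with $\mathbb ES=1$. So $\mu_*$ is the law of $\sqrt S\,G$, where $G$ is an independent standard Gaussian vector of $\mathbb R^d$.

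The evolution equation follows from
$$\int_0^1\psi(u\xi)\,du=1-\frac{z^2}{(1+z)^2},\qquad\mathcal Q\psi-\psi=\frac{z^2}{(1+z)^4}=-\frac z6\frac{d\psi}{dz}.\tag{5.2}$$

To compute $\mathcal J(\mu_*)$, condition on $U$, $V$ and two independent copies $S_1,S_2$ of $S$. Then use, with $x=U^2S_1$ and $y=V^2S_2$, the identity
$$(x+y)^{3/2}-x^{3/2}-y^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty(1-e^{-\lambda x})(1-e^{-\lambda y})\lambda^{-5/2}\,d\lambda.$$
By (5.2), each bracket has mean $z^2/(1+z)^2$. Also $\lambda^{-5/2}d\lambda=2\cdot3^{-3/2}z^{-4}dz$. Hence
$$\mathcal J(\mu_*)=\mathbb E|G|^3\,\frac3{4\sqrt\pi}\,\frac2{3\sqrt3}\int_0^\infty\frac{dz}{(1+z)^4}=\frac{\mathbb E|G|^3}{6\sqrt{3\pi}}.$$
Finally, $\mathbb E|G|^3=2^{3/2}\Gamma(\frac{d+3}2)/\Gamma(\frac d2)$. ∎

From now on we write $\tau=2/N$, $t=k\tau$ and $\lambda_p=\frac{p-1}{p+1}$.

**Proposition 5.8.** *Let $y^k$ be the dual process with $d=1$, started from a unit vector of $H$.*

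*(a) For $2<p\le4$ and $\eta>0$, there is $C=C(p,\eta)$ such that*
$$\mathbb E|y^k|^p\le C\exp\Big(-t\min\Big\{\lambda_p-\eta,\ \frac p6-CN^{1-p/2}\Big\}\Big).$$

*(b) For $p=5/2$ and $k\le N^{5/4}$,*
$$e^{pt/6}\,\mathbb E\sum_i|y_i^k|^p\le e^{-t/168}\sum_i|y_i^0|^p+CN^{-1/4}.$$

*Proof.* The means of $|y^k|^p$ and $\sum_i|y_i^k|^p$ obey a pair of linear inequalities. These are derived and solved in Section S2. ∎

**Proposition 5.9.** *As $N\to\infty$, $\mathbb E\Psi(Y_k)\to2b_d$, uniformly over all initial frames and all $k\ge2N^{5/4}$.*

*Proof.* Long vectors disappear within $N^{5/4}$ steps with high probability. A further $\frac1{16}N\ln N$ steps bring $\mu_{\hat Y}$ close to $\mu_*$, and Proposition 5.6 applies. The full proof is in Section S3. ∎

**Theorem 5.10.** *For every fixed $d\ge1$, as $N\to\infty$,*
$$\gamma_{N,1}+\dots+\gamma_{N,d}=\frac d{3N}+\frac{b_d+o(1)}{N^{3/2}}.$$

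*Proof.* Sum (5.1) along the dual process of Proposition 5.2(a), divide by the number of steps, and let that number tend to infinity. By Proposition 5.4, the left side tends to $-2(\gamma_{N,1}+\dots+\gamma_{N,d})$. Proposition 5.9 evaluates the right side. ∎

**Corollary 5.11.** *As $N\to\infty$, $c_N=1-\dfrac{2+o(1)}{\sqrt{27\pi N}}$.*

*Proof.* We have $1/c_N=1+(3b_1+o(1))N^{-1/2}$ and $b_1=2/(9\sqrt{3\pi})$. ∎

**Corollary 5.12.** *Let $D\ge2$ and $N\ge3$, and let $X_0$ have a density. Almost surely,*
$$\lim_{k\to\infty}\frac1k\ln\frac{\sigma_1(k)}{\sigma_2(k)}=\gamma_{N,2}-\gamma_{N,1},$$
*and this constant is $\Big(\dfrac{3\pi-8}{18\sqrt{3\pi}}+o(1)\Big)N^{-3/2}$. In particular, for large $N$ the rescaled opinions become collinear.*

*Proof.* Combine Proposition 5.2(b) with Theorem 5.10. The coefficient is $b_2-2b_1$, and $b_2=\frac{3\pi}4b_1$. ∎

## 6. Gossip time in the 1-dimensional case

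Here the opinions lie in an interval $I$ of positive length, and $x_\infty$ denotes their common limit.

**Definition 6.1** ([5, 8]). The gossip time is
$$T_{gossip}(\varepsilon)=\sup_{X_0\in I^N\setminus\{0\}}\ \inf\big\{k:\ \mathbb P(|X_k-x_\infty\mathbf 1|\ge\varepsilon|X_0|)\le\varepsilon\big\}.$$

This quantity concerns events of probability $\varepsilon$. It turns out to be governed by the third moment of the diameter.

**Theorem 6.2.** *For every $\theta>0$ there is $N_0$ such that, for each $N\ge N_0$ and all sufficiently small $\varepsilon$,*
$$(4-\theta)N\ln\frac1\varepsilon\le T_{gossip}(\varepsilon)\le(4+\theta)N\ln\frac1\varepsilon.$$

*Proof.* Note that $r_k/2\le|X_k-x_\infty\mathbf 1|\le\sqrt Nr_k$. We first show that, for fixed $p\in[3,4]$ and $\eta>0$, all large $N$ and all $k$,
$$(r_0/2)^pe^{-(\lambda_p+\eta)t}\le\mathbb Er_k^p\le C_N|X_0|^pe^{-(\lambda_p-\eta)t}.\tag{6.1}$$
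We have $x_i^k-x_j^k=\langle M_1^T\cdots M_k^T(e_i-e_j),X_0\rangle$. Since $\lambda_p\le p/6$ on $[3,4]$, the upper bound follows from Proposition 5.8(a).

For the lower bound, let $v_i$ be the deviation of opinion $i$ from the current average. Given that $i$ is not selected, the new deviation has mean $v_i$. Given that $i$ is selected and puts weight $U$ on its own opinion, averaging over the partner and the partner's draw gives mean $(U-\frac1{2(N-1)})v_i$. By Jensen's inequality,
$$\mathbb E|v_i'|^p\ge\big(1-\tau\lambda_p-CN^{-2}\big)|v_i|^p.$$
Iterate this for an agent with initial deviation at least $r_0/2$ in absolute value, and use $r_k\ge|v_i|$. This proves (6.1).

Taking $p=3$, Markov's inequality bounds the probability in Definition 6.1 by $C_N\varepsilon^{-3}e^{-(1/2-\eta)t}$, uniformly in $X_0$. Since $k=Nt/2$, this gives the upper bound of the theorem.

For the lower bound, fix $X_0$ with $r_0>0$. Take $\beta\in(0,\frac12]$, and set $p=3+\beta$, $q=3+2\beta$ and $\mathcal E_k=\{r_k\ge e^{-t/8}\}$. Then
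$$\mathbb E[r_k^p;\mathcal E_k^c]\le e^{-\beta t/8}\,\mathbb Er_k^3.$$
The function $p\mapsto\lambda_p$ is strictly concave, with value $\frac12$ and slope $\frac18$ at $3$. So $\lambda_p<\frac12+\frac\beta8$. By (6.1), if $\eta$ is small and $k$ is large, the event $\mathcal E_k$ carries at least half of $\mathbb Er_k^p$. Hölder's inequality gives
$$\tfrac12\mathbb Er_k^p\le(\mathbb Er_k^q)^{p/q}\,\mathbb P(\mathcal E_k)^{\beta/q}.$$
Consequently,
$$\limsup_{k\to\infty}\frac{-\ln\mathbb P(\mathcal E_k)}t\le\lambda_p-p\,\frac{\lambda_q-\lambda_p}\beta+\frac{(p+q)\eta}\beta.$$
As $\eta\to0$ and then $\beta\to0$, the right side tends to $\frac12-\frac38=\frac18$. Thus for any $\zeta>0$ and all large $N$, we have $\mathbb P(\mathcal E_k)\ge e^{-(1/8+\zeta)t}$ for all large $k$.

Choose the largest $k$ with $e^{-(1/8+\zeta)t}>\varepsilon$. For small $\varepsilon$ we then have $e^{-t/8}\ge2\varepsilon|X_0|$. Since the diameter is non-increasing, the probability in Definition 6.1 exceeds $\varepsilon$ at every step up to $k$. Finally, $k\sim\frac{4N}{1+8\zeta}\ln\frac1\varepsilon$. ∎

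## 7. Constrained 2-dimensional case

**Theorem 7.1.** *On the circle, for fixed $N$ and fixed initial opinions that are not all equal, $\mathbb ET_\varepsilon=3c_NN\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$.*

*Proof.* Let $T=\min\{k:r_k<\pi\}$. By [8, §6], $\mathbb ET<\infty$, and after time $T$ the angles follow the 1-dimensional rule. Theorem 4.3 gives
$$\mathbb ET_\varepsilon=3c_NN\,\mathbb E\big(\ln(r_T/\varepsilon)\big)_++O(1).$$
It therefore suffices to show that $\mathbb E|\ln r_T|<\infty$, which is clear if $r_0<\pi$.

Suppose that $r_k\ge\pi$ and $r_{k+1}\le u<1$. The selected agents were then at distance at least $1$, since otherwise $r_k\le u+2<\pi$. Their new opinions are within distance $u$ with conditional probability at most $2u$. Summing over $k<T$ gives $\mathbb P(r_T\le u)\le2u\,\mathbb ET$ when $r_0\ge\pi$. ∎

## 8. Conclusion

The coefficient of $\ln(1/\varepsilon)$ in the agreement time bound of [8] can be lowered by $(2+o(1))\sqrt{N/(3\pi)}$ and by no more. The same mechanism separates the first two Lyapunov exponents by an explicit multiple of $N^{-3/2}$. For the gossip time, the best coefficient is $(4+o(1))N$.

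We have not determined the size of the error in Theorem 5.10, nor the dependence on $N$ of the bounded term in Theorem 4.3. The exponent $3/2$ in Proposition 5.7 suggests that, over $N^{3/2}$ interactions, the fluctuations of $\mathcal L^k$ are driven by a $3/2$-stable process. We leave this as a conjecture.

---

# Supplementary materials

## S1. Proof of Proposition 5.6

We may assume that $Y$ is isotropic, so $N^{-1/2}\le\delta\le1$. Write $A=A(Y)$, $K=\mathbb EA^{-1}$ and $\ell_i=W_iy_i^TA^{-1}y_i$. Then $\sum_i\ell_i=d$, and $\|K\|\le C$ by Proposition 5.4.

Fix $i\ne j$, and put $a=y_i$ and $b=y_j$. Let $\Delta_{ij}$ be the mean change of $\Phi$ when this pair is chosen. We shall prove that
$$\Delta_{ij}=-\tfrac13\mathbb E(\ell_i+\ell_j)+a^TKb-2\kappa J(a,b)+O\big(\delta^{1/2}|a||b|(|a|+|b|)\big).\tag{S1}$$

**A scalar expansion.** Let $g(x)=\mathbb E\ln(1+Wx^2)$ for $x\ge0$. Let $G$ be a standard Gaussian variable and $\varphi(x)=\int_0^\infty e^{-xs-s^2/2}ds$. Then
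$$g'(x)=2x\,\mathbb E\frac{G^2}{G^2+x^2}=2x-2x^2\varphi(x),$$
where we used $x/(G^2+x^2)=\int_0^\infty e^{-xs}\cos(sG)\,ds$. Since $\varphi(0)=\sqrt{\pi/2}$ and $|\varphi'|\le1$,
$$g(x)=x^2-\kappa x^3+e(x),\qquad e(0)=0,\quad|e'(x)|\le2x^3,\quad|e''(x)|\le6x^2.\tag{S2}$$
We shall also use that, for $f\in C^2(\mathbb R^d)$ with $f(0)=0$,
$$f(u+v)-f(u)-f(v)=\int_0^1\!\!\int_0^1u^T\nabla^2f(su+s'v)\,v\,ds\,ds'.\tag{S3}$$

**Case 1: $|a|,|b|\le\frac12$.** Let $\mathcal R$ be the family of the other $N-2$ vectors, and let $B_0=A(\mathcal R)$. As $\Sigma(\mathcal R)\succeq I/2$, all moments of $\|B_0^{-1}\|$ are bounded. We perform the interaction in four moves:

1. split $a$ into $Ua,\bar Ua$;
2. split $b$ into $Vb,\bar Vb$;
3. merge $Ua,Vb$ into their sum;
4. merge $\bar Ua,\bar Vb$ into their sum.

In each move, let $B$ be the weighted matrix of the vectors not involved. Like $A$, it is $B_0$ plus at most two terms $Wzz^T$, with $|z|\le|a|+|b|$ and weights independent of $B_0$. Thus $\|B^{-1}\|\le\|B_0^{-1}\|$, and the resolvent identity gives
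$$\mathbb E\|B^{-1}-A^{-1}\|\le\mathbb E\big[\|B_0^{-1}\|^2\|B-A\|\big]\le C(|a|+|b|)^2.\tag{S4}$$
Independent centred real variables satisfy $\mathbb E|\sum_l\xi_l|^{4/3}\le2\sum_l\mathbb E|\xi_l|^{4/3}$ [13]. Apply this to the entries of $A-I=\sum_l(W_l-1)y_ly_l^T$, using $\sum_l|y_l|^{8/3}\le d\,\delta^{2/3}$. The $L^{4/3}$ norm of $B-A$ is $O(\delta^2)$, so
$$\big(\mathbb E\|B-I\|^{4/3}\big)^{3/4}\le C\delta^{1/2}.\tag{S5}$$

*The splittings.* By Proposition 5.5, the first move changes $\Phi$ by $-\frac13\mathbb E\ell_i$ on average. In the second move $B=B_0+\tilde Waa^T$, whereas $\ell_j$ corresponds to the matrix $B_0+W_iaa^T$. The inverses of these two matrices differ by at most $(\tilde W+W_i)\|B_0^{-1}\|^2|a|^2$. Since $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$, the second move contributes
$$-\tfrac13\mathbb E\ell_j+O(|a|^2|b|^2).$$

*The mergers.* Fix $U,V$, let $u,v$ be the vectors being merged, and put $L=B^{-1/2}$. Let $W',W''$ be their weights, and set $x=W'|Lu|^2$ and $y=W''|Lv|^2$. Then
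$$1+x+y\le\frac{\det(B+W'uu^T+W''vv^T)}{\det B}\le(1+x)(1+y).$$
The logarithms of the two bounds differ by at most $xy$. The merger therefore changes $\Phi$ by
$$\mathbb E\big[g(|Lu+Lv|)-g(|Lu|)-g(|Lv|)\big]+O(|u|^2|v|^2).$$
By (S2), the Hessian of $z\mapsto e(|z|)$ has norm at most $6|z|^2$. By (S3), the change is thus
$$2u^T(\mathbb EB^{-1})v-\kappa\,\mathbb E\,\omega(Lu,Lv)+O\big(|u||v|(|u|+|v|)^2\big).$$
The Hessian of $|z|^3$ is Lipschitz and vanishes at $0$. Applying (S3) to $|Lz|^3-|z|^3$ gives
$$|\omega(Lu,Lv)-\omega(u,v)|\le C\|L-I\|(1+\|L\|)^2|u||v|(|u|+|v|).$$
We have $\|L-I\|\le\|L\|\|B-I\|$. Hölder's inequality and (S5) then give $\mathbb E[\|L-I\|(1+\|L\|)^2]\le C\delta^{1/2}$. Using also (S4) and $|a|+|b|\le2\delta^{1/2}$, the merger contributes
$$2u^TKv-\kappa\,\omega(u,v)+O\big(\delta^{1/2}|a||b|(|a|+|b|)\big).$$
Averaging over $U,V$ and adding the four moves proves (S1).

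**Case 2: $\max(|a|,|b|)>\frac12$.** By symmetry, assume $|a|\ge|b|$. The error allowed in (S1) is now $O(|b|)$. Hölder's inequality gives $\mathbb E\ell_j\le|b|^2\,\mathbb E[W_j\|A^{-1}\|]\le C|b|^2$. The terms $a^TKb$ and $J(a,b)$ are $O(|b|)$ as well. It remains to prove that
$$\Delta_{ij}=-\tfrac13\mathbb E\ell_i+O(|b|).\tag{S6}$$
If $|b|>\frac1{10}$, this holds because $0\le\ell_i\le1$ and, by Proposition 5.4, $|\Delta_{ij}|\le C+2d\,\mathbb E\Lambda$.

If $|b|\le\frac1{10}$, consider for $0\le s\le1$ the family
$$Y(s)=\big(\mathcal R,\ (1-s)b,\ Ua+sVb,\ \bar Ua+s\bar Vb\big).$$
Up to a zero vector, $Y(1)$ is the outcome of the interaction. The family $Y(0)$ is $Y$ with $a$ split. The vectors other than $a$ span $\mathbb R^d$, because their sum is $-a$. So Proposition 5.5 gives $\mathbb E\Phi(Y(0))-\Phi(Y)=-\frac13\mathbb E\ell_i$.

Since $U^2+\bar U^2\ge\frac12$, we have $\Sigma(Y(0))\succeq I/2$. The least singular value of the matrix with rows $Y(s)$ is therefore at least $2^{-1/2}-\sqrt3|b|>\frac12$. The gradient of $\ln\det A(Y(s))$ with respect to a vector $z$ of weight $W$ is $2WA(Y(s))^{-1}z$. Its mean norm is bounded, by Hölder's inequality and Proposition 5.4. Three vectors move, each at speed at most $|b|$, so $|\Phi(Y(1))-\Phi(Y(0))|\le C|b|$. This proves (S6).

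**Summation.** We have
$$\sum_{i\ne j}(\ell_i+\ell_j)=2d(N-1),\qquad\sum_{i\ne j}y_i^TKy_j=-\sum_iy_i^TKy_i=O(1),$$
$$\sum_{i\ne j}J(y_i,y_j)=\sqrt N\,\mathcal J(\mu_Y)+O(1),\qquad\sum_{i,j}|y_i||y_j|(|y_i|+|y_j|)\le2d\sqrt{dN}.$$
The last bound also shows that $|\mathcal J(\mu_Y)|\le C$. Average (S1) over the $N(N-1)$ ordered pairs. Since $N^{-2}\le\delta^{1/2}N^{-3/2}$, we obtain
$$\mathbb E\Phi(M^TY)-\Phi(Y)=-\frac{2d}{3N}-\frac{2\kappa\mathcal J(\mu_Y)+O(\delta^{1/2})}{N^{3/2}}.\qquad∎$$

## S2. Proof of Proposition 5.8

Put $q=\sum_i|y_i|^p$ and $n=|y|^p$, and let primes denote values after one step. We use
$$|u+v|^p\le|u|^p+|v|^p+C(|u|^{p-1}|v|+|u||v|^{p-1}).$$
Since $2\mathbb EU^p=1-\lambda_p$ and $\frac1N\sum_j|y_j|\le N^{-1/2}|y|$, this gives
$$\mathbb Eq'\le(1-\tau\lambda_p)q+C\tau\sum_i|y_i|^{p-1}N^{-1/2}|y|.$$
By Young's inequality,
$$\mathbb Eq'\le\big(1-\tau(\lambda_p-\eta/2)\big)q+C\tau N^{1-p/2}n.\tag{S7}$$

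For $n$, assume by homogeneity that $|y|=1$, and write $|y'|^2=1+\zeta$. If the chosen values are $a,b$, then $|\zeta|\le a^2+b^2\le1$, and $\zeta$ has conditional mean $-\frac13(a^2+b^2)+ab$. Using $\sum_iy_i=0$ and $p\le4$, we get
$$\mathbb E\zeta=-\alpha_N\le-\frac\tau3,\qquad\mathbb E\zeta^2\le C\tau\sum_iy_i^4\le C\tau q.$$
On $[-1,1]$ we have $(1+\zeta)^{p/2}\le1+\frac p2\zeta+C\zeta^2$. Hence, for some $C_1=C_1(p)$,
$$\mathbb En'\le(1-\tau p/6)\,n+C_1\tau q.\tag{S8}$$

By (S7) and (S8), the mean of $q+\frac\eta{2C_1}n$ is multiplied at each step by at most
$$1-\tau\min\{\lambda_p-\eta,\ p/6-CN^{1-p/2}\}.$$
Initially $q\le n=1$, so (a) follows.

For (b), take $p=5/2$ and $\eta=\lambda_p-p/6=1/84$. Since $t\le2N^{1/4}$, part (a) gives $\mathbb En_k\le Ce^{-pt/6}$. Insert this in (S7), where $\lambda_p-\eta/2=p/6+1/168$, and sum the resulting geometric series. ∎

## S3. Proof of Proposition 5.9

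Invertible linear maps commute with the dual process and preserve $\Psi$. We may therefore assume that $Y_0$ is isotropic. Let $p=5/2$ and
$$Z_k=e^{t/6}Y_k,\qquad m(Y)=\int|x|^p\,d\mu_Y=N^{1/4}\sum_i|y_i|^p.$$
Proposition 5.8(b), applied to each coordinate, gives
$$\mathbb E\,m(Z_k)\le C\big(e^{-t/168}m(Y_0)+1\big)\qquad(k\le N^{5/4}).\tag{S9}$$

**Step 1: long vectors disappear.** Let $k_1=\lfloor N^{5/4}\rfloor$. Since $m(Y_0)\le dN^{1/4}$, (S9) gives $\mathbb E\,m(Z_{k_1})\le C$.

The bound $\mathbb E\zeta\le-\tau/3$ of Section S2 gives $\mathbb E\operatorname{tr}\Sigma(Z_{k_1})\le d$. By (5.1), Proposition 5.4 and the bound $|\Psi|\le C$,
$$\mathbb E\ln\det\Sigma(Z_{k_1})\ge-C-Ck_1N^{-3/2}\ge-C.$$
So the sum of the positive terms $\sigma-\ln\sigma$, over the eigenvalues $\sigma$ of $\Sigma(Z_{k_1})$, has bounded mean. It follows that $\|\Sigma(Z_{k_1})^{-1}\|$ is bounded in probability. Hence $m(\hat Y_{k_1})$ is bounded in probability, uniformly in $N$ and $Y_0$.

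**Step 2: convergence to the profile.** Fix $R$, and consider any sequence, indexed by $N$, of isotropic initial frames with $m(Y_0)\le R$. Let $k_2=\lfloor\frac1{16}N\ln N\rfloor$. We show that $\Psi(Y_{k_2})\to2b_d$ in probability.

Let $f_k$ be the characteristic function of $\mu_{Y_k}$. Its increments are at most $4/N$ in modulus, and uniformly in $\xi$,
$$\mathbb E(f_{k+1}\mid Y_k)=(1-\tau)f_k+\tau\mathcal Qf_k+O(N^{-2}).$$
By Proposition 5.7, $\psi_{k\tau}$ satisfies the same recursion, because $\partial_t^2\psi_t$ is uniformly bounded.

Subtract the two recursions and iterate. The martingale terms, discounted by powers of $1-\tau$, have total variance at most $CN^{-2}/\tau=O(1/N)$. The discounted errors sum to $O(1/N)$. As $|f_k|\le1$ and $|\psi_t|\le1$, the function $u_k(\xi)=\mathbb E|f_k(\xi)-\psi_{k\tau}(\xi)|$ satisfies
$$u_k(\xi)\le(1-\tau)^ku_0(\xi)+2\tau\sum_{l<k}(1-\tau)^{k-1-l}\int_0^1u_l(v\xi)\,dv+CN^{-1/2}.$$
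Both $f_0$ and $\psi$ equal $1-|\xi|^2/2+O_R(|\xi|^p)$, so $u_0(\xi)\le C_R|\xi|^p$. Since $2\int_0^1v^p\,dv=1-\lambda_p$, induction on $k$ gives
$$u_k(\xi)\le C_R|\xi|^p(1-\tau\lambda_p)^k+CN^{-1/2}(1+2\tau)^k.$$
At $k=k_2$ we have $t\to\infty$ and $t\le\frac18\ln N$. Hence, for every $\xi$,
$$u_{k_2}(e^{t/6}\xi)\le C_R|\xi|^pe^{-t/84}+CN^{-1/4}\longrightarrow0.$$

Thus $\mu_{Z_{k_2}}\to\mu_*$ weakly in probability. Its $p$-th moment is bounded in mean by (S9), so the convergence also holds in probability for the quadratic Wasserstein distance. In particular $\Sigma(Z_{k_2})\to I$, and $\mu_{\hat Y_{k_2}}\to\mu_*$ in the same sense. Moreover,
$$\max_i|\hat y_i^{k_2}|^p\le N^{-1/4}m(\hat Y_{k_2})\longrightarrow0$$
in probability. Propositions 5.6 and 5.7, with the continuity of $\mathcal J$, give $\Psi(Y_{k_2})\to2b_d$ in probability.

**Step 3: uniformity.** The sequence of frames in Step 2 was arbitrary and $\Psi$ is bounded. So $\mathbb E\Psi(Y_{k_2})\to2b_d$ uniformly over isotropic frames with $m(Y_0)\le R$. Apply this to $\hat Y_{k_1}$ by the Markov property, and let $R\to\infty$ using Step 1. We obtain $\mathbb E\Psi(Y_{k_1+k_2})\to2b_d$ uniformly over all initial frames.

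Finally, $k_1+k_2\le2N^{5/4}$. For any $k\ge2N^{5/4}$, condition on $Y_{k-k_1-k_2}$. ∎
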